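\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\def\X{\mathcal{X}}
\def\PP{\mathbb{P}}

\title{Infinite Viterbi alignments with any number of hidden states: exact conditions on the emission distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\large\bf Abstract}

\smallskip\noindent
Hidden Markov models (HMMs) are usually decoded by a path of maximal posterior probability, the Viterbi alignment. Whether these alignments converge as the sample grows is studied through barriers, blocks of observations that pin the alignment to a state. Lember and Koloydenko proved that with two hidden states, distinct emission distributions give infinitely many strong barriers, whatever the positive transition matrix. We find the exact form of this theorem for any finite number of states and arbitrary emission densities $f_i$. Strong barriers occur for every positive transition matrix if and only if there are no positive weights $c_i$ for which $\max_i c_if_i$ is attained twice almost everywhere. Next, let $\sigma$ be the largest number of blocks in a partition of the states such that, for some positive weights, all blocks have the same maximum of $c_if_i$. The alignments almost surely have at most $\sigma$ limit points, and for every family of densities this bound is attained. Barriers, and likewise infinite alignments, exist for all positive transition matrices and all initial distributions exactly when $\sigma=1$. The sufficiency results extend to transition matrices with zeros.

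\bigskip\noindent{\large\bf Keywords}

\smallskip\noindent
Hidden Markov models, Viterbi alignment, barrier, tropical independence, Gondran--Minoux independence

\section{Introduction}

Let $Y=Y_1,Y_2,\ldots$ be an irreducible Markov chain on $S=\{1,\ldots,K\}$, $K\ge2$, with transition matrix $\PP=(p_{ij})$ and an arbitrary initial distribution $\pi$. Each state $i$ has an \emph{emission distribution} $P_i$ on a measurable space $\X$. Given $Y$, the observations $X_1,X_2,\ldots$ are independent and $X_t$ has law $P_{Y_t}$. A \emph{Viterbi alignment} of $x_{1:n}=(x_1,\ldots,x_n)$ is a most probable value of $Y_{1:n}$ given $X_{1:n}=x_{1:n}$.

One more observation can alter every entry of an alignment, so alignments need not converge as $n\to\infty$. Their convergence underlies the asymptotic theory of Viterbi training \citep{LK08}. The first results are due to \citet{CR} and \citet{Cal}. \citet{LK07} then settled the case $K=2$: if $P_1\ne P_2$, then for \emph{every} positive $\PP$ almost every realization contains infinitely many strong barriers, and therefore has an infinite Viterbi alignment. They also identified a state through which the barriers force the alignment.

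For $K>2$, barriers were constructed by \citet{LK08,LK10}, and strong barriers by \citet{LS20}; see also \citet{LS21}. These theorems allow zeros in $\PP$. They assume that each state dominates all the others somewhere, with weights determined by $\PP$ (condition \eqref{old} below). This condition is not necessary, and it can fail even for two distinct emission distributions. Barriers are also related to the memory loss property of random max-plus matrices \citep{Mai}, which \citet{MerA} showed to be generic. Neither line of work answers the question that the two-state theorem raises: \emph{which emission distributions guarantee barriers, or infinite alignments, regardless of the transition probabilities?}

This paper answers the question for every $K$, with no regularity assumptions. Distinct densities no longer suffice when $K=3$, and neither do linearly independent ones. There are two exact conditions, one for strong barriers and a weaker one for barriers and infinite alignments. Both reduce to $P_1\ne P_2$ when $K=2$. When the weaker condition fails, we determine the largest number of limit points that the alignments can have. The results are collected in Theorem~\ref{main}.

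\section{Preliminaries}

Let $f_i$ be a finite density of $P_i$ with respect to a $\sigma$-finite measure $\lambda$. The likelihood and the \emph{scores} are
$$\Lambda(y_{1:n};x_{1:n})=\pi_{y_1}\prod_{t=2}^np_{y_{t-1}y_t}\prod_{t=1}^nf_{y_t}(x_t),\qquad
\delta_u(l)=\max_{y_{1:u}:\,y_u=l}\Lambda(y_{1:u};x_{1:u}).$$
The Viterbi alignments are the maximizers of $\Lambda(\cdot\,;x_{1:n})$. We write $v(x_{1:n})$ for the \emph{first} of them in the lexicographic order. The reverse lexicographic order, which the Viterbi algorithm produces when it always prefers the smallest state, would serve equally well.

We shall use the following \emph{segment property}. If a first optimal path has positive weight, then each of its segments is the first optimal path between its own end states. Likewise, each initial segment is the first optimal path to its last state. Otherwise, exchanging the segment would give a better path, or an equally good and earlier one.

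A \emph{limit point} of the alignments is an element of $S^\infty$ to which $v(x_{1:n})$ converges coordinatewise along a subsequence. By compactness there is at least one, and there is exactly one if and only if $v(x_{1:n})$ converges. As in \citet{LS20}, $v_{1:\infty}$ is an \emph{infinite Viterbi alignment} if, for every $t$ and all large $n$, some Viterbi alignment of $x_{1:n}$ begins with $v_{1:t}$. If $v(x_{1:n})$ converges, its limit has this property.

\emph{All matrix products in this paper are max-times products}, $(AB)_{ij}=\max_kA_{ik}B_{kj}$. Let $F(x)$ be the diagonal matrix with entries $f_i(x)$. For a word $z=z_{1:m}\in\X^m$ put
$$M(z)=\PP F(z_1)\PP\cdots F(z_m)\PP,$$
and put $M(z)=\PP$ for the empty word. Thus $M(z)_{ij}$ is the largest weight of a path that is at $i$ just before $z$ and at $j$ just after it. Clearly $M(z,x,z')=M(z)F(x)M(z')$.

Following \citet{LK10}, we call $x_u$ an \emph{$l$-node of order $r$} if
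\begin{equation}\label{node}
\delta_u(l)M(x_{u+1:u+r})_{lj}\ge\delta_u(k)M(x_{u+1:u+r})_{kj}\qquad\text{for all }j,k\in S.
\end{equation}
We call a word $(z,x,z')$, with the letter $x$ marked, an \emph{$l$-barrier} if
\begin{equation}\label{barrier}
M(z)_{il}f_l(x)M(z')_{lj}\ge M(z)_{ik}f_k(x)M(z')_{kj}\qquad\text{for all }i,j,k\in S.
\end{equation}
As in \citet{LS20}, a node or barrier is \emph{strong} if the inequality is strict whenever $k\ne l$ and the left side is positive. Multiply \eqref{barrier} by the score of $i$ just before the word, and maximize over $i$. This shows that the marked letter of a (strong) barrier is a (strong) node whatever observations precede the word, which is the defining property of barriers in the cited papers.

\begin{example}\label{mixture}
Let $p_{ij}=\pi_j=c_j>0$, so that $X$ is an i.i.d.\ sample from a mixture. Almost surely, the right side of \eqref{node} is $c_kf_k(x_u)$ times a positive factor that does not depend on $k$. So every observation is a node. It is a strong node, of any order, exactly when $k\mapsto c_kf_k(x_u)$ has a unique maximizer.
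\end{example}

\emph{Weights} attached to states are always strictly positive. We say that state $i$ \emph{wins} for the weights $b$ if $\lambda\{b_if_i>\max_{j\ne i}b_jf_j\}>0$. Corollary 4.1 of \citet{LS20} gives infinitely many strong barriers, almost surely, under two assumptions. The first is that
\begin{equation}\label{old}
\text{every state wins for the weights }b_j=\max_ip_{ij}.
\end{equation}
The second is the \emph{cluster condition}: for some nonempty $C_0\subset S$, the set $G=\{x:f_i(x)>0\Leftrightarrow i\in C_0\}$ has positive measure and some power, say the $R$th, of $(p_{ij})_{i,j\in C_0}$ is positive. Our aim is to replace \eqref{old} by conditions that involve the emission distributions alone and cannot be weakened.

Zeros in $\PP$ will be handled by a rectangularity condition of the kind used by \citet{Kai} and \citet{LS20}. Let $I,J\subset S$ be nonempty. Call $Z\subset\X^m$, $m\ge0$, an \emph{$(I,J)$-set} if $\lambda^m(Z)>0$ and, for every $z\in Z$,
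$$M(z)_{ij}>0\iff(i,j)\in I\times J.$$
Here $\X^0$ is a single point of mass one. If an $(I,J)$-set exists and $C=I\cap J$ is nonempty, we call $C$ a \emph{junction}. At a letter placed between two words of $Z$, a path that crosses both words with positive weight must be in $C$.

If $\PP$ is positive, then $S$ is a junction, with $m=0$. Under the cluster condition, $G^{R+1}$ is an $(I,J)$-set, where $I$ consists of the one-step predecessors of $C_0$ and $J$ of its one-step successors. Both sets contain $C_0$, so there is a junction. In particular, $S$ is a junction if $\PP$ is aperiodic and $\lambda\{\min_if_i>0\}>0$.

\begin{lemma}\label{recur}
Let $i\in S$, and let $\nu\ll\lambda^L$ be a probability measure carried by words $w\in\X^L$ for which row $i$ of $M(w)$ is nonzero. Let $E(x_{1:t})\subset\X^L$ be jointly measurable sets with $\nu(E(x_{1:t}))\ge1/2$ whenever $\delta_t(i)>0$. Then, almost surely, there are infinitely many $t$ with $\delta_t(i)>0$ and $X_{t+1:t+L}\in E(X_{1:t})$. In particular, words from any $(I,J)$-set occur infinitely often, almost surely.
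\end{lemma}

\begin{proof}
Let $\nu_i$ be the law of $X_{t+1:t+L}$ given $Y_t=i$. Its density is positive wherever row $i$ of $M$ is nonzero, so $\nu\ll\nu_i$. Hence there is $p>0$ such that $\nu(E)\ge1/2$ implies $\nu_i(E)\ge p$. Consider successive visits of $Y$ to $i$, at least $L$ steps apart. At each of them $\delta_t(i)>0$, because the true path almost surely has positive likelihood. By the strong Markov property, the required event has conditional probability at least $p$ given the past. The conditional Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Main results}

\subsection{Three types of emission families}

For a nonempty set $A$ of states and weights $c$, define the \emph{envelope}
$$g_{A,c}(x)=\max_{i\in A}c_if_i(x).$$
Let $C\subset S$ be nonempty. We call $C$ \emph{tied} if, for some weights $c$, the maximum $g_{C,c}(x)$ is attained by at least two states of $C$ for $\lambda$-almost every $x$. The \emph{splitting number} $\sigma(C)$ is the largest $k$ for which there are weights $c$ and a partition of $C$ into nonempty blocks $A_1,\ldots,A_k$ with
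\begin{equation}\label{split}
g_{A_1,c}=\cdots=g_{A_k,c}\qquad\lambda\text{-almost everywhere}.
\end{equation}
Neither notion involves $\PP$. Merging blocks preserves \eqref{split}, and $\sigma(C)\ge2$ implies that $C$ is tied. Except that zero weights are excluded, being tied is tropical linear dependence of the densities, and $\sigma(C)\ge2$ is dependence in the sense of \citet{GM}. The two notions are compared in \citet{AGG09}.

Every family $P_1,\ldots,P_K$ falls under exactly one of the following cases:
\begin{enumerate}
\item $S$ is not tied;
\item $S$ is tied and $\sigma(S)=1$;
\item $\sigma(S)\ge2$.
\end{enumerate}
Proportional probability densities are equal. So for $K=2$, case 1 is $P_1\ne P_2$, case 3 is $P_1=P_2$, and case 2 is empty.

\begin{example}\label{three}
Let $K=3$ and $\X=\{1,2,3\}$. The family
$$f_1=\tfrac15(1,2,2),\qquad f_2=\tfrac15(2,1,2),\qquad f_3=\tfrac15(2,2,1)$$
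is tied by equal weights. If $\sigma(S)\ge2$, then by symmetry $c_1f_1=\max\{c_2f_2,c_3f_3\}$ for some weights. The letter 1 gives $c_1=2\max\{c_2,c_3\}$, and the letter 2 then gives $2c_1\le c_1$, which is impossible. So this family is in case 2. The family
$$f_1=\tfrac15(2,2,1),\qquad f_2=\tfrac14(2,1,1),\qquad f_3=\tfrac14(1,2,1)$$
is linearly independent. It is in case 3, since $5f_1=\max\{4f_2,4f_3\}$.
\end{example}

\subsection{A bound common to the three cases}

We shall follow the optimal paths to the different states, group them by their ancestors at a fixed time, and show that at most $\sigma(C)$ groups survive. To compare the groups we need a way of valuing their scores that suits all possible next observations at once. The first lemma supplies it. It is close to a theorem of \citet{MerB} on semigroups of max-plus matrices with projectively bounded image. We prove directly the form that we need.

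\begin{lemma}\label{eigen}
Let $Q$ be a positive square matrix, and let $\Sigma$ be a nonempty set of nonzero nonnegative diagonal matrices of the same size. Divide each product
$$QD_1Q\cdots D_kQ,\qquad k\ge0,\quad D_1,\ldots,D_k\in\Sigma,$$
by its largest entry, and let $\mathcal S$ be the closure of the resulting set. There are a positive matrix $N\in\mathcal S$, a positive vector $\beta$ and numbers $\rho(D)>0$ such that
\begin{equation}\label{common}
ND\beta=\rho(D)\beta\qquad\text{for all }D\in\Sigma.
\end{equation}
\end{lemma}

\begin{proof}
Each product begins and ends with $Q$. So all entries of all matrices in the compact set $\mathcal S$ are at least $(\min Q/\max Q)^2$. By continuity, if $N\in\mathcal S$ and $D\in\Sigma$, then a multiple of $NDN$ lies in $\mathcal S$.

For $N\in\mathcal S$, the cone $\mathcal K(N)=\{Na:a\ge0\}$ is closed, and its nonzero elements are positive. The inclusion $\mathcal K(N')\subset\mathcal K(N)$ means that the columns of $N'$ lie in $\mathcal K(N)$, which is a closed condition on $N'$. By compactness and Zorn's lemma, we can choose $N$ so that $\mathcal K=\mathcal K(N)$ is minimal under inclusion. For $D\in\Sigma$ we have $ND\mathcal K=\mathcal K(NDN)\subset\mathcal K$, and hence
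\begin{equation}\label{onto}
ND\mathcal K=\mathcal K.
\end{equation}

For positive vectors put $\|a\|=\max_ia_i$ and $r(a,b)=\log\max_i(a_i/b_i)$. The set $\Pi=\{a\in\mathcal K:\|a\|=1\}$ is compact in Hilbert's metric $r(a,b)+r(b,a)$. Monotonicity and homogeneity give
\begin{equation}\label{nonexp}
r(NDa,NDb)\le r(a,b).
\end{equation}
By \eqref{onto} and \eqref{nonexp}, the map $a\mapsto NDa/\|NDa\|$ is nonexpansive and sends $\Pi$ onto itself. A nonexpansive surjection of a compact metric space onto itself is an isometry \citep[\S1.6]{BBI}. Therefore equality holds in \eqref{nonexp} for all nonzero $a,b\in\mathcal K$.

The isometry group of $\Pi$ is compact, so it preserves some probability measure $\chi$ on $\Pi$. For nonzero $a\in\mathcal K$ put $h(a)=\int r(a,b)\,\chi(db)$. This function is continuous, and $h(ta)=h(a)+\log t$ for $t>0$. Invariance of $\chi$ gives
$$h(NDa)=\int r\Bigl(NDa,\frac{NDb}{\|NDb\|}\Bigr)\chi(db)=h(a)+\log\rho(D),$$
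where $\log\rho(D)=\int\log\|NDb\|\,\chi(db)$. Together with \eqref{onto}, this shows that $ND/\rho(D)$ maps the compact set $H=\{h=0\}$ onto itself. Let $\beta$ be the coordinatewise supremum of $H$. Max-times multiplication commutes with suprema, so \eqref{common} follows.
\end{proof}

In the rest of this subsection, $C=I\cap J$ is a junction and $\mu=|C|^{-1}\sum_{i\in C}P_i$.

\begin{lemma}\label{survive}
For every $\theta>0$ there are $n\ge2$ and an $(I,J)$-set $Z$ with the following property. Fix any $z^1,\ldots,z^{n-1}\in Z$ and $\alpha^1\in(0,\infty)^C$. Let $\xi_1,\ldots,\xi_n$ be independent with law $\mu$, and define
\begin{equation}\label{rec}
\alpha^{t+1}_j=\max_{i\in C}\alpha^t_if_i(\xi_t)M(z^t)_{ij},\qquad j\in C,\quad 1\le t<n.
\end{equation}
Let $\psi_t(j)$ be a maximizer in \eqref{rec}, chosen as any measurable function of $\xi_{1:t}$. Then, with probability at least $1-\theta$, the map $\psi_1\circ\cdots\circ\psi_{n-1}$ takes at most $\sigma(C)$ values.

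The same holds, possibly with other $n$ and $Z$, if each $M(z^t)$ in \eqref{rec} is replaced by its transpose.
\end{lemma}

\begin{proof}
\emph{Step 1: the set $Z$.} Let $Z_0\subset\X^m$ be an $(I,J)$-set. Take a point $\bar Q\in(0,\infty)^{I\times J}$ in the support of the image of $\lambda^m|_{Z_0}$ under $M$, and let $Q$ be its $C\times C$ part. Let $F_C(x)$ be the $C\times C$ part of $F(x)$; it is nonzero $\mu$-almost surely. Let $\Sigma$ be the support of the law of $F_C(\xi_1)$ in the space of nonzero nonnegative diagonal matrices. Then $F_C(\xi_t)\in\Sigma$ almost surely. Take $N,\beta,\rho$ from Lemma~\ref{eigen}.

For every $n$ there is an $(I,J)$-set $Z$ such that, for $z\in Z$, a multiple $N(z)$ of the $C\times C$ part of $M(z)$ satisfies
\begin{equation}\label{approx}
e^{-1/n}N_{ij}\le N(z)_{ij}\le e^{1/n}N_{ij},\qquad i,j\in C.
\end{equation}
To see this, approximate $N$ by a multiple of a product $QD_1Q\cdots D_kQ$. Let $Z$ consist of the words $(w^0,x_1,w^1,\ldots,x_k,w^k)$ with $w^s\in Z_0$, $M(w^s)$ close to $\bar Q$, and $F_C(x_s)$ close to $D_s$. This set has positive measure. In the product $M(w^0)F(x_1)M(w^1)\cdots$, only states of $C$ contribute at the letters $x_s$. Hence the product has support $I\times J$, and \eqref{approx} holds by continuity.

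Scalar factors do not affect the maximizers, so we use $N(z^t)$ in place of $M(z^t)$ in \eqref{rec}. The value of $n$ will be chosen at the end.

\emph{Step 2: two constants independent of $n$.} Put
$$\kappa=e^{-2}\,\frac{\min N}{\max N}\,\frac{\min\beta}{\max\beta}.$$
For $c\in[\kappa^2,1]^C$ and a partition of $C$ into more than $\sigma(C)$ blocks $A$, let
$$\phi(x)=\frac{\min_Ag_{A,c}(x)}{\max_Ag_{A,c}(x)}.$$
By the definition of $\sigma(C)$, we have $\int\phi\,d\mu<1$. The integral is continuous in $c$, and there are finitely many partitions. So there is $\eta\in(0,1/2)$ such that all these integrals are at most $1-2\eta$. Consequently,
\begin{equation}\label{gap}
\mu\{\phi\le1-\eta\}\ge\eta.
\end{equation}
By scaling, \eqref{gap} holds for all weights whose ratios are at least $\kappa^2$.

\emph{Step 3: the value of an ancestor.} Let $a_1$ be the identity on $C$, and put $a_{t+1}=a_t\circ\psi_t$ and $R_t=a_t(C)$. The sets $R_t$ decrease, and $a_{t+1}$ is a function of $\xi_{1:t}$. Write $\rho_t=\rho(F_C(\xi_t))$. For $l\in R_t$ put
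$$W_t(l)=\frac{\max\{\alpha^t_if_i(\xi_t)\beta_i:a_t(i)=l\}}{\rho_1\cdots\rho_t},\qquad W_t=\max_{l\in R_t}W_t(l)>0.$$
We claim that for $t<n$ and $l\in R_{t+1}$,
\begin{equation}\label{values}
W_{t+1}(l)\le e^{1/n}W_t(l),\qquad W_{t+1}\ge e^{-1/n}W_t,\qquad W_t(l)\ge\kappa W_t.
\end{equation}
Let $a_{t+1}(j)=l$ and $i=\psi_t(j)$, so that $a_t(i)=l$. By \eqref{approx} and \eqref{common},
$$\alpha^{t+1}_jf_j(\xi_{t+1})\beta_j\le e^{1/n}\alpha^t_if_i(\xi_t)N_{ij}f_j(\xi_{t+1})\beta_j\le e^{1/n}\rho_{t+1}\alpha^t_if_i(\xi_t)\beta_i.$$
This gives the first inequality. The second follows from the same two relations, now maximizing over all pairs of states. For the third, note that $i$ is a maximizer in \eqref{rec}, so
$$\alpha^t_if_i(\xi_t)N(z^t)_{ij}\ge\alpha^t_kf_k(\xi_t)N(z^t)_{kj}\qquad\text{for all }k\in C.$$
Hence $\alpha^t_if_i(\xi_t)\beta_i\ge\kappa\,\alpha^t_kf_k(\xi_t)\beta_k$ for all $k\in C$, as required.

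\emph{Step 4: counting losses.} Say that $l\in R_{t+1}$ suffers a \emph{loss} at step $t$ if
$$W_{t+1}(l)\le(1-\eta)e^{1/n}W_t(l).$$
Suppose that $l$ suffers $s\ge1$ losses in all, the last at step $t$. Then \eqref{values} gives
$$\kappa e^{-1}W_1\le W_t(l)\le e(1-\eta)^{s-1}W_1.$$
So $s\le s_0$, where $s_0$ depends only on $\kappa$ and $\eta$. The total number of losses is therefore at most $|C|s_0$.

Now condition on $\xi_{1:t}$ and suppose that $|R_{t+1}|>\sigma(C)$. The blocks and weights
$$A_l=a_{t+1}^{-1}(l)\quad(l\in R_{t+1}),\qquad c_j=\frac{\alpha^{t+1}_j\beta_j}{W_t(a_{t+1}(j))}\quad(j\in C)$$
are then fixed. The ratio of any two numerators of the $c_j$ is at least $\kappa$, by \eqref{rec} and \eqref{approx}. The same is true of the denominators, by \eqref{values}. So \eqref{gap} applies. Moreover,
$$\frac{W_{t+1}(l)}{W_t(l)}=\frac{g_{A_l,c}(\xi_{t+1})}{\rho_1\cdots\rho_{t+1}},\qquad l\in R_{t+1},$$
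and the largest of these ratios is at most $e^{1/n}$. Thus a loss occurs at step $t$ whenever $\phi(\xi_{t+1})\le1-\eta$, an event of conditional probability at least $\eta$. Taking expectations,
$$|C|s_0\ge\eta\sum_{t=1}^{n-1}\mathbf P\bigl(|R_{t+1}|>\sigma(C)\bigr)\ge\eta(n-1)\,\mathbf P\bigl(|R_n|>\sigma(C)\bigr).$$
It remains to take $n$ large.

For the transposed statement, apply Lemma~\ref{eigen} to $Q^{\top}$. Since
$$Q^\top D_1Q^\top\cdots D_kQ^\top=(QD_kQ\cdots D_1Q)^\top,$$
Step 1 goes through with the letters $x_s$ in reverse order. The other steps are unchanged.
\end{proof}

\begin{theorem}\label{bound}
If $C$ is a junction, then almost surely the alignments $v(X_{1:T})$, $T\ge1$, have at most $\sigma(C)$ limit points.
\end{theorem}

\begin{proof}
Take $n$ and $Z$ from Lemma~\ref{survive} with $\theta=1/2$. Let $\nu$ be the law of the word
$$w=(z^0,\xi_1,z^1,\ldots,\xi_n,z^n),$$
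where all components are independent, each $\xi_s$ has law $\mu$, and each $z^s$ has a fixed absolutely continuous law on $Z$. Let $L$ be the length of $w$. Almost surely, $M(w)$ has support $I\times J$.

Fix $i\in I$ and $x_{1:t}$ with $\delta_t(i)>0$. Append $w$ to $x_{1:t}$, and let $u_s$ be the position of $\xi_s$. For $j\in C$, let $\alpha^s_j$ be the maximum of
$$\Lambda(y_{1:u_s-1};x_{1:u_s-1})\,p_{y_{u_s-1}j},$$
and let $\gamma^s_j$ be the first maximizer. Then $\alpha^1$ is positive on $C$, and \eqref{rec} holds. Let $\psi_s(j)$ be the state of $\gamma^{s+1}_j$ at time $u_s$. It is a maximizer in \eqref{rec}. Given $x_{1:t}$ and $z^0,\ldots,z^n$, it depends only on $\xi_{1:s}$.

Let $E(x_{1:t})$ be the set of words $w$ of this form for which $\psi_1\circ\cdots\circ\psi_{n-1}$ takes at most $\sigma(C)$ values. By Lemma~\ref{survive}, $\nu(E(x_{1:t}))\ge1/2$. By Lemma~\ref{recur}, almost surely $\delta_t(i)>0$ and $X_{t+1:t+L}\in E(X_{1:t})$ for infinitely many $t$.

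Take such a $t$, and let $v=v(X_{1:T})$ with $T>t+L$. Since $v$ has positive likelihood, $v_{u_s}\in C$ for every $s$. The segment property gives $v_{1:u_s-1}=\gamma^s_{v_{u_s}}$. Hence
$$v_{u_1}=\psi_1\circ\cdots\circ\psi_{n-1}(v_{u_n}),$$
and $v_{u_1}$ determines $v_{1:t}$. So $v(X_{1:T})_{1:t}$ takes at most $\sigma(C)$ values as $T>t+L$ varies. As $t$ can be arbitrarily large, there cannot be $\sigma(C)+1$ distinct limit points.
\end{proof}

A barrier has to work for all pasts and all futures simultaneously. We obtain one by applying Lemma~\ref{survive} in both directions of time to the same random word.

\begin{lemma}\label{weak}
If $\sigma(C)=1$, there is an $(I,J)$-set consisting of $l$-barriers, with a common state $l$ and a common marked position.
\end{lemma}

\begin{proof}
Let $\theta=1/(4K)$. Take $(n,Z)$ from Lemma~\ref{survive}, and $(n',Z')$ from its transposed version. Form the word $w=(w^-,\xi_1,w^+)$, where
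$$w^-=(\tilde z^{n'},\tilde\xi_{n'},\ldots,\tilde z^2,\tilde\xi_2,\tilde z^1),\qquad w^+=(z^1,\xi_2,z^2,\ldots,\xi_n,z^n).$$
All components are independent. The letters $\xi_s,\tilde\xi_s$ have law $\mu$, and the words $z^s,\tilde z^s$ have absolutely continuous laws on $Z,Z'$, respectively. Almost surely $M(w^-)$, $M(w^+)$ and $M(w)$ have support $I\times J$. For $(i,j)\in I\times J$, let $l(i,j)$ be the state at $\xi_1$ of the first optimal path across $w$ from $i$ to $j$.

Fix $i\in I$, and condition on $w^-$ and all the $z^s$. Put $\alpha^1_k=M(w^-)_{ik}$, and define $\psi_s$ from the first optimal paths starting at $i$, as in the preceding proof. By the segment property, every $l(i,j)$, $j\in J$, lies in the range of $\psi_1\circ\cdots\circ\psi_{n-1}$. So $l(i,\cdot)$ is constant with probability at least $1-\theta$.

Now fix $j\in J$, and condition on $w^+$ and all the $\tilde z^s$. Read the paths backwards, with $\alpha^1_k=M(w^+)_{kj}$ and the letters $\xi_1,\tilde\xi_2,\ldots,\tilde\xi_{n'}$. The transposed lemma shows in the same way that $l(\cdot,j)$ is constant with probability at least $1-\theta$.

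With probability at least $1-2K\theta=1/2$, all these events occur, and then $l(i,j)$ has one value $l$ on $I\times J$. This gives \eqref{barrier} for $(i,j)\in I\times J$. For the other pairs, both sides of \eqref{barrier} vanish. Finally, the law of $w$ is absolutely continuous, and some value of $l$ has positive probability.
\end{proof}

\subsection{Case 1}

By Example~\ref{mixture}, case 1 means that every mixture of $P_1,\ldots,P_K$ with positive weights has strong nodes. The next theorem, with $C=S$, shows that testing mixtures is enough.

\begin{theorem}\label{strong}
If some junction $C$ is not tied, then almost every realization contains infinitely many strong barriers.
\end{theorem}

\begin{proof}
We have $\sigma(C)=1$, so Lemma~\ref{weak} gives an $(I,J)$-set $B$ of barriers. For $w\in B$, the entry $M(w)_{ij}$ equals the left side of \eqref{barrier}, so it is a function of $i$ times a function of $j$. Such matrices form a closed subset of $(0,\infty)^{I\times J}$. Hence the image under $M$ of the reference measure on $B$ has a support point $(a_ib_j)_{i\in I,j\in J}$ with $a,b$ positive.

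Put $c_k=a_kb_k$ for $k\in C$. Since $C$ is not tied, there are $l\in C$ and $\epsilon>0$ for which
$$U=\bigl\{x:\ f_l(x)>0,\ \ c_lf_l(x)>e^{4\epsilon}c_kf_k(x)\text{ for all }k\in C\setminus\{l\}\bigr\}$$
has positive measure. The set $B'$ of $w\in B$ with $e^{-\epsilon}\le M(w)_{ij}/(a_ib_j)\le e^\epsilon$ on $I\times J$ also has positive measure.

Let $(w,x,w')\in B'\times U\times B'$. The product $M(w)_{ik}f_k(x)M(w')_{kj}$ vanishes unless $i\in I$, $k\in C$ and $j\in J$. For those indices it is within a factor $e^{2\epsilon}$ of $a_ib_jc_kf_k(x)$. So $(w,x,w')$ is a strong $l$-barrier. As $B'\times U\times B'$ is an $(I,J)$-set, Lemma~\ref{recur} applies.
\end{proof}

\begin{corollary}\label{cor}
Almost every realization contains infinitely many strong barriers in each of the following situations.
\begin{enumerate}[a)]
\item The cluster condition holds, and there are some weights $b$ for which every state wins.
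\item The cluster condition holds, and $\lambda\{f_i=tf_j>0\}=0$ for all $i\ne j$ and $t>0$.
\item $\PP$ is aperiodic, and the $f_i$ are pairwise distinct real-analytic Lebesgue densities on a connected open subset of $\mathbb R^d$, for instance Gaussian densities or finite mixtures of them.
\end{enumerate}
\end{corollary}

\begin{proof}
In a) and b) there is a junction, so it suffices to show that no set $C$ is tied. In a), given weights $c$, take $i\in C$ maximizing $c_i/b_i$. Wherever $i$ is the unique maximizer of $b_kf_k$, it is also the unique maximizer of $c_kf_k$ over $C$. In b), ties at a positive value have measure zero. In c), none of the analytic functions $f_i$ and $f_i-tf_j$ vanishes identically, so their zero sets are null. Hence b) applies, with $C_0=S$.
\end{proof}

Part a) contains Corollary 4.1 of \citet{LS20}, which requires the particular weights in \eqref{old}. The freedom to choose weights matters. For example, if the likelihood ratios are bounded, \eqref{old} fails as soon as one column of $\PP$ is small enough. Part a) also covers every irreducible aperiodic two-state model with $P_1\ne P_2$. Both states then win for equal weights. The cluster condition holds with $C_0=S$ if $\lambda\{f_1f_2>0\}>0$, and otherwise with $C_0=\{i\}$, where $p_{ii}>0$.

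For positive $\PP$ we can also name the states and exhibit the barriers. Given weights $b$, call a simple cycle of states, possibly a loop, \emph{$b$-critical} if it maximizes the geometric mean of $p_{ij}/b_j$ over its transitions $i\to j$. The idea of feeding observations along a cycle is that of \citet{LK10}, who use the weights in \eqref{old}. The fixed point argument below follows the link between tropical independence and min-max operators in \citet{AGG12}.

\begin{theorem}\label{states}
Let $\PP$ be positive. If all states of a $b$-critical cycle win for $b$, then for each state $s$ of that cycle, almost every realization contains infinitely many strong $s$-barriers. In case 1, such weights and such a cycle exist.
\end{theorem}

\begin{proof}
Let $\rho$ be the maximal geometric mean. Let $h_j$ be the largest product of the numbers $p_{kl}/(\rho b_l)$ along a path ending at $j$, where the empty path has product one. No cycle has product above one, so $h_j$ is finite and
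$$e_{ij}:=\frac{h_i\,p_{ij}}{\rho\,b_jh_j}\le1.$$
Equality holds along the critical cycle, since the product of the $e_{ij}$ along it is one. Put $\tau=\min e_{ij}>0$.

Write the cycle as a periodic sequence $(s_t)_{t\in\mathbb Z}$ with $s_0=s$. Choose $\theta\in(0,1)$ so that all the sets
$$U_t=\{x:\ b_jf_j(x)<\theta\,b_{s_t}f_{s_t}(x)\text{ for all }j\ne s_t\}$$
have positive measure. Choose $n$ with $\theta^n<\tau^2$, and let $z_t\in U_t$ for $|t|\le n$. For fixed end states $y_{-n-1}$ and $y_{n+1}$, the weight of a path across $z_{-n:n}$ is proportional to
$$\prod_{t=-n-1}^{n}e_{y_ty_{t+1}}\prod_{t=-n}^n\frac{b_{y_t}f_{y_t}(z_t)}{b_{s_t}f_{s_t}(z_t)}.$$
Following $s_t$ for $|t|\le n$ gives at least $\tau^2$. So an optimal path differs from $s_t$ at fewer than $n$ of these times, and agrees with it at some negative and some positive time. Between those two times, following $s_t$ contributes the factor one, and every other choice contributes less. Hence every optimal path has $y_0=s$. Thus $z_{-n:n}$ is a strong $s$-barrier, and Lemma~\ref{recur} applies.

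Now assume case 1. For $u\in\mathbb R^K$, let $\Phi_i(u)$ be the $P_i$-essential infimum of
$$\max_{j\ne i}\{u_j+\log(f_j/f_i)\}.$$
Each $\Phi_i$ is either identically $-\infty$, or finite and 1-Lipschitz in the maximum norm. State $i$ wins for the weights $e^{u_j}$ exactly when $u_i>\Phi_i(u)$. Since $S$ is not tied, no $u$ satisfies $u\le\Phi(u)$.

Choose $R$ with $e^{-R/K}<\min_kp_{kk}$. For every $\epsilon>0$, Brouwer's theorem gives $u\in[0,R]^K$ with
$$u_i=\min\bigl\{R,\max\{0,\Phi_i(u)+\epsilon\}\bigr\},\qquad i\in S.$$
If all $u_i>0$, then $u\le\Phi(u)+\epsilon$. This cannot happen for every $\epsilon$, since a limit point as $\epsilon\to0$ would satisfy $u\le\Phi(u)$. So one of these fixed points has some $u_k=0$. For that fixed point put $b_j=e^{u_j}$. Every state with $u_i<R$ wins for $b$. A simple cycle through a state with $u_i=R$ has geometric mean at most $e^{-R/K}$, whereas the loop at $k$ has mean $p_{kk}$. So all states of every $b$-critical cycle win.
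\end{proof}

For $K=2$, take equal weights. A state with the larger of $p_{11},p_{22}$ always lies on a critical cycle, and it is the state named in Theorem 4.1 of \citet{LK07}. The nodes of that paper have order zero, while ours may have positive order. For existence this makes no difference when $K=2$ and $\PP$ is positive. Given a strong node of order $r$ at time $u$, trace back all the optimal paths leading into the two states at time $u+r+1$. The last time at which they all share one state is a strong node of order zero.

\subsection{Case 2}

This case does not occur with two states. By the proof of Corollary~\ref{cor}, condition \eqref{old} fails here for every transition matrix.

\begin{theorem}\label{case2}
In case 2, for every positive $\PP$ and every $\pi$, almost every realization contains infinitely many barriers and $v(X_{1:n})$ converges. For some positive $\PP$, the stationary model almost surely has no strong node of any order.
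\end{theorem}

\begin{proof}
Barriers are given by Lemmas~\ref{weak} and \ref{recur}, and convergence by Theorem~\ref{bound}. For the last assertion, normalize weights that tie $S$ to have sum one, and use Example~\ref{mixture}.
\end{proof}

\citet{LS21} point out that lexicographic tie-breaking need not respect nodes that are not strong. Theorem~\ref{case2} shows that in case 2 the lexicographic alignments converge nevertheless.

\subsection{Case 3}

We now show that Theorem~\ref{bound} is sharp for every family. We make the chain rotate through the blocks of a splitting, so that each phase of the rotation explains the observations equally well.

\begin{theorem}\label{case3}
Let $\sigma(S)\ge2$.
\begin{enumerate}[a)]
\item There are positive $\PP$ and $\pi$ such that almost every realization has no node of any order and no infinite Viterbi alignment, and its alignments have at least $\sigma(S)$ limit points however ties are broken.
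\item If $K\ge3$, there is a positive $\PP$ whose stationary model almost surely has no nodes and, with positive probability, has no infinite Viterbi alignment.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a splitting \eqref{split} with $k\ge2$ blocks, indexed modulo $k$. Let $g$ be the common envelope, and put $a_m=\sum_{j\in A_m}c_j$. For small $\epsilon>0$ and numbers $\epsilon_m\in(0,2\epsilon]$, set
$$\omega_m=\frac{1-\epsilon_m}{a_{m+1}},\qquad p_{ij}=\omega_mc_j\quad\text{for }i\in A_m,\ j\in A_{m+1}.$$
Call these transitions, and paths made of them, \emph{regular}. Spread the remaining mass $\epsilon_m$ of row $i$ over its other entries so that all are positive.

Let $\omega$ be the geometric mean of the $\omega_m$. Write $\omega_m=\omega h_{m+1}/h_m$ with $h_1=1$, and put $h(i)=h_m$ for $i\in A_m$. Define $e_{ij}$ by $p_{ij}=e_{ij}\,\omega c_jh(j)/h(i)$. As $\epsilon\to0$, the numbers $\omega$ and $h_m$ have positive limits. So $e_{ij}=1$ for regular transitions and $e_{ij}=O(\epsilon)$ for the others. We have
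\begin{equation}\label{lanes}
\Lambda(y_{1:n};x_{1:n})=\omega^{n-1}\,\frac{\pi_{y_1}h(y_n)}{c_{y_1}h(y_1)}\,\prod_{t=1}^{n-1}e_{y_ty_{t+1}}\,\prod_{t=1}^nc_{y_t}f_{y_t}(x_t).
\end{equation}

Almost surely, at every observation all the envelopes equal $g(x_t)>0$. The last product in \eqref{lanes} is then at most $\prod_tg(x_t)$, and each block is the final block of a regular path attaining this bound. Suppose that the entries of $\pi$ stay bounded away from zero as $\epsilon\to0$, as they will in both constructions below. Then the fraction in \eqref{lanes} lies between two positive constants. Hence, for small $\epsilon$ and all $n$, every Viterbi alignment is regular.

For the same reason, every maximizer of $\Lambda(y_{1:n};x_{1:n})p_{y_nj}$ is regular, including its transition into $j$. Two such maximizers, for states $j$ in different blocks, are in different blocks at all times. So \eqref{node} never holds.

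For a), take $k=\sigma(S)$. For different indices $m,m'$, the quantity $\log(h_m/h_{m'})$ is a nonzero linear form in $\log\omega_1,\ldots,\log\omega_k$. We can therefore choose the $\epsilon_m$ so that the $h_m$ are distinct. Let $h_{m^*}$ be the largest, and take $\pi_j$ proportional to $c_jh(j)$. By \eqref{lanes}, every Viterbi alignment of length $n$ ends in $A_{m^*}$, and hence begins in $A_{m^*-n+1}$. Its first entry thus cycles through all $k$ blocks as $n$ grows. This proves a).

For b), take $k=2$. If one block is a singleton $\{i\}$, then $c_i=\int g\,d\lambda$ is at most the sum of the weights in the other block. Since $K\ge3$, we can therefore label the blocks so that $a_1\le a_2$ and $|A_2|\ge2$. Choose $j_0\in A_2$ with $\lambda\{c_{j_0}f_{j_0}=g>0\}>0$. Choose $q_j\in(0,2)$, $j\in A_2$, with $\sum_jq_jc_j=a_2$ and $q_{j_0}>1$. Put $\epsilon_1=2\epsilon$, $\epsilon_2=\epsilon$, and
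$$p_{ij}=2\epsilon c_j/a_1\quad(i,j\in A_1),\qquad p_{ij}=\epsilon q_jc_j/a_2\quad(i,j\in A_2).$$
The stationary masses of $A_1$ and $A_2$ are in the ratio $(1-\epsilon):(1-2\epsilon)$. One step of the chain then shows that, up to a common factor,
$$\pi_j=\omega_2c_j\quad(j\in A_1),\qquad \pi_j=\omega_1c_j(1-\epsilon+\epsilon q_j)\quad(j\in A_2).$$

With positive probability, $c_{j_0}f_{j_0}(X_1)=g(X_1)>0$. On this event,
$$\max_{j\in A_1}\pi_jf_j(X_1):\max_{j\in A_2}\pi_jf_j(X_1)=\omega_2:\vartheta\omega_1,\qquad\text{where }1<\vartheta<1+\epsilon.$$
Also $\omega_2/\omega_1\ge(1-\epsilon)/(1-2\epsilon)>1+\epsilon$. The best regular paths of length $n$ starting in $A_1$ and in $A_2$ therefore have likelihood ratio $\omega_2/(\vartheta\omega_1)>1$ for odd $n$, and $1/\vartheta<1$ for even $n$. So every Viterbi alignment starts in $A_1$ for odd $n$ and in $A_2$ for even $n$.
\end{proof}

The second family of Example~\ref{three} thus gives a stationary three-state HMM, with positive transitions and positive, linearly independent emission vectors, for which the infinite alignment fails to exist with positive probability. The earlier example of nonexistence \citep[Example 1.1]{LS20} uses a reducible chain.

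On a finite alphabet, the splitting number of a typical family can be read off from the work of \citet{GMe}.

\begin{corollary}\label{finite}
Let $\X=\{1,\ldots,d\}$, $d\ge2$, and let all $f_i(x)$ be positive. Then $\sigma(S)\ge\lceil K/d\rceil$, with equality for Lebesgue-almost every family. If $K\le d$, almost every family is in case 1. If $K>d$, every family is in case 3.
\end{corollary}

\begin{proof}
The max-plus Tverberg theorem \citep[Theorem 11]{GMe} states that any $d(k-1)+1$ points of $\mathbb R^{d-1}$ contain $k$ disjoint subsets whose max-plus convex hulls have a common point. By compactness, the points may be repeated. Apply it with $k=\lceil K/d\rceil$ to the points $(\log(f_i(x)/f_i(d)))_{x<d}$. After exponentiation, we obtain $k$ disjoint sets of states and nonnegative coefficients $c_i$ with a common positive envelope. Add the unused states to any block. Give them, and the states with $c_i=0$, weights so small that no envelope changes. This yields \eqref{split}.

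The upper bound is the counting argument of their Lemma 2. Suppose that for some weights, $g_{S,c}(x)$ is attained at least $k$ times at every letter, where $k>\lceil K/d\rceil$. Join each letter to the states attaining its maximum. This bipartite graph has $K+d$ vertices and at least $kd\ge K+d$ edges. So it contains a simple cycle $i_1,x_1,\ldots,i_r,x_r$ with $r\ge2$. Writing $i_{r+1}=i_1$ and cancelling the weights gives
$$\prod_{t=1}^rf_{i_t}(x_t)=\prod_{t=1}^rf_{i_{t+1}}(x_t).$$
There are finitely many such identities, and each holds only on a null set of families. This gives the upper bound. When $K\le d$, the choice $k=2$ shows that almost no family is tied.
\end{proof}

For the four-letter DNA alphabet, then, almost every emission family with at most four states has strong barriers under every positive transition matrix. Every positive family with five or more states admits a stationary model with positive transitions whose alignments fail to converge with positive probability.

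\section{Conclusion}

Theorems~\ref{bound}--\ref{case3}, Lemmas~\ref{recur} and \ref{weak}, and Example~\ref{mixture} together give the following extension of the two-state theorem.

\begin{theorem}\label{main}
Fix $K\ge2$ and arbitrary emission distributions $P_1,\ldots,P_K$. Consider all HMMs with these emission distributions, a positive transition matrix and any initial distribution.
\begin{enumerate}[a)]
\item In every such HMM, the alignments $v(X_{1:n})$ almost surely have at most $\sigma(S)$ limit points. In some such HMM, they almost surely have exactly $\sigma(S)$.
\item The following are equivalent:
\begin{enumerate}[(i)]
\item $\sigma(S)=1$;
\item every such HMM almost surely has infinitely many barriers;
\item every such HMM almost surely has an infinite Viterbi alignment.
\end{enumerate}
For $K\ge3$, the equivalence remains true if only stationary HMMs are considered.
\item Every such HMM almost surely has infinitely many strong barriers if and only if $S$ is not tied. Strong $s$-barriers then occur for all the states $s$ described in Theorem~\ref{states}.
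\end{enumerate}
For any irreducible transition matrix with a junction $C$, the upper bound in a) and the sufficiency of the conditions in b) and c) for barriers, infinite alignments and strong barriers hold with $C$ in place of $S$.
\end{theorem}

The necessity statements concern the worst transition matrix for a given family. They show that no weaker assumption on the emission distributions alone can give these conclusions. An individual model in case 2 or 3 may still have strong barriers.

\end{document}
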